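# A Budget for Policy Selection Bias in Unconditional Quantile Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

When a program is extended from a share $p$ to a share $p+\delta$ of the population, the effect on an unconditional quantile is only partially identified, because new participants may differ arbitrarily from old ones. Sensitivity analyses assume a bound on this *policy selection bias*. We prove that the bias obeys a universal budget. If new participants are compared with recent ones, its square, integrated against $dp\,d\delta/\delta$, is at most $5/2$. Selection is unrestricted, and the outcomes need only be atomless. Sensitivity bounds are therefore correct at most baselines and scales, even when the Kolmogorov–Smirnov assumption behind them fails at all of them. We also determine how far such extrapolation can go. With expansions as small as $\varepsilon$, the minimax squared error, relative to the width of the worst-case bounds, is $(2+o(1))/\log(1/\varepsilon)$ for policies targeted from below. For arbitrary policies it is within a factor $5/4$ of this value.

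## 1 Introduction

This paper asks how much can be learned about the effect of enlarging a program when nothing is assumed about who joins it. A leading example is the effect on a wage quantile of unionizing more low-wage workers. The data contain the union wages of current members, whereas the effect depends on the union wages of the next ones.

Martínez-Iriarte (2023) calls the difference between these two groups the policy selection bias. He assumes that it is at most $c$ in Kolmogorov–Smirnov (KS) distance, derives sharp bounds, and reports the value of $c$ at which a conclusion breaks down. The analysis cannot say which values of $c$ are plausible. For a single policy this is unavoidable, since the data place no restriction on the outcomes of people who have never been treated.

A program that grows, however, defines a family of policies, and the new participants of one expansion are the old participants of the next. We show that the bias cannot be large throughout such a family. Let $b(p,\delta)$ be the bias at the counterfactual quantile when the newly treated are imputed from a weighted sample of recent entrants. Our main result is that, in every population,

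$$\iint b(p,\delta)^2\,\frac{dp\,d\delta}{\delta}\le\frac52 .$$

The measure $dp\,d\delta/\delta$ has infinite total mass. Thus, for each $c>0$, the bounds with parameter $c$ fail only on a finite part of an infinite set of policies. This gives the breakdown frontier an absolute scale. Under a density condition, it also recovers the marginal effect at almost every baseline.

The result does not come from learning the distribution of the newly treated. That is impossible: every forecast of this distribution has worst-case KS error at least $1/2$. The result comes from a property of quantiles. As the program grows, the quantile passes each participant at most once on average. We combine this fact with an energy identity whose kernel is nonnegative.

The rate of extrapolation is logarithmic, and we prove that it cannot be improved. For policies targeted from below, such as the union policy, our rule attains the exact minimax constant. The guarantees are averages over baselines and sizes. For one policy fixed in advance, the worst-case bounds remain sharp.

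**Related Literature** Unconditional quantile effects were introduced by Firpo, Fortin and Lemieux (2009) under an invariance assumption that excludes policy selection bias. Martínez-Iriarte (2023) relaxes it, building on Kline and Santos (2013) and Masten and Poirier (2020). Heckman and Vytlacil (2005), Carneiro, Heckman and Vytlacil (2010), and Martínez-Iriarte and Sun (2020) identify policy effects with an instrument and smoothness. Beyond the support of the instrument, existing methods impose functional forms or report bounds (Brinch, Mogstad and Wiswall, 2017; Mogstad, Santos and Torgovitsky, 2018; Tan, Blanchet and Syrgkanis, 2026). These papers study a given policy.

The idea of randomizing the time and scale of a forecast is due to Drucker (2013). He showed that the average of a future window of any bounded sequence can be predicted with squared error $O(1/\log n)$; see also Feige, Koren and Tennenholtz (2017) and Liu and Qiao (2025). Qiao and Valiant (2019) proved a matching lower bound, and covered statistics of the window that are Wasserstein-Lipschitz or concave under concatenation. Our target is in neither class. It evaluates a distribution function at a threshold that depends on the whole population, including the unobserved entrants. Controlling that threshold is the main contribution here.

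For a fixed threshold, our energy identity is a one-sided form of the formula of Calderón (1964). The optimal weights and the Gaussian fields in our lower bound come from prediction theory for fractional and log-correlated processes (Gripenberg and Norros, 1996; Duchon, Robert and Vargas, 2012).

**Notation** Distribution functions are denoted by $F$, and $F^{-1}(\tau)=\inf\{y:F(y)\ge\tau\}$. The level $\tau\in(0,1)$ is fixed throughout. Logarithms are natural.

## 2 Expansion Paths and Unconditional Effects

A *population* is a joint law of potential outcomes $Y(0),Y(1)$ and a position $V$ in the order of entry.

**Assumption 1 (Expansion Path).** $V$ is uniform on $(0,1)$, and $Y(0)$ and $Y(1)$ have no atoms. At stage $p\in[0,\ell]$, where $\ell\le1$, treatment is $D_p=1\{V\le p\}$.

The dependence among $Y(0)$, $Y(1)$ and $V$ is arbitrary. Let $Y_p=Y(D_p)$, let $F_p$ be its continuous distribution function, and let $q_p=F_p^{-1}(\tau)$. An *expansion* is a pair $(p,\delta)$ with $p\ge0$, $\delta>0$ and $p+\delta\le\ell$. Its global effect is

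$$G(p,\delta)=q_{p+\delta}-q_p .$$

The data at stage $p$ are the law of $(V,Y_p)$. The analyst therefore knows the seniority of participants and who is next. This is the case when eligibility is a threshold on an observed score. A group that was treated from the start is accommodated by placing it after $\ell$ and replacing its $Y(0)$ by its $Y(1)$.

**Example 1 (Targeting from below).** Suppose that there is $y_0$ with $F_0(y_0)<\tau$ such that $Y(0)\le y_0$ whenever $V\le\ell$. Unionizing the lowest earners is of this type, at quantiles above the eligibility cutoff. For $y\ge y_0$, $F_p(y)$ is nonincreasing in $p$. Hence $q_p>y_0$, and $q_p$ is nondecreasing. We denote this class by $\mathcal P_{\rm low}$, and the class of all populations satisfying Assumption 1 by $\mathcal P$.

Fix an expansion. The counterfactual distribution is $F_{p+\delta}=\tilde F_A+\delta H$, where

$$\tilde F_A(y)=\Pr\big(Y_p\le y,\ V\notin(p,p+\delta]\big),\qquad H(y)=\Pr\big(Y(1)\le y\mid p<V\le p+\delta\big).$$

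The first term is identified and $H$ is not. We impute $H$ by looking back along the order of entry. A *look-back density* is a probability density $w$ on $(0,\infty)$ bounded by a multiple of $\min\{u^{-1/2},u^{-3/2}\}$. Define

$$H_w(y)=\int_0^\infty w(u)\,F_{Y(1)|V=p-u\delta}(y)\,du,\qquad F_A=\tilde F_A+\delta H_w .$$

For $v\le0$ we set $F_{Y(1)|V=v}\equiv\theta$, a default value that is $1/2$ unless stated otherwise. The apparent distribution $F_A$ is identified, continuous and nondecreasing. We use two densities:

$$w_0(u)=1\{u\le1\},\qquad w_*(u)=\frac2\pi\left(u^{-1/2}-\arctan u^{-1/2}\right).$$

The first represents the next $\delta$ entrants by the last $\delta$.

**Definition 1 (Policy Selection Bias at the Quantile).**

$$b(p,\delta)=H(q_{p+\delta})-H_w(q_{p+\delta})=\frac{\tau-F_A(q_{p+\delta})}{\delta}.$$

This single number governs the sensitivity analysis. Let

$$Q(c)=\{y:\ \tau-\delta\le\tilde F_A(y)\le\tau,\ \ |F_A(y)-\tau|\le\delta c\},\qquad c_{\tau,L}(g)=\frac{\tau-F_A(q_p+g)}{\delta}.$$

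When the distribution functions are strictly increasing, $Q(c)-q_p$ is the interval in Theorem 1 of Martínez-Iriarte (2023), with $H_w$ in place of his covariate-matched distribution. Likewise $c_{\tau,L}(g)$ is his quantile breakdown frontier for the conclusion $G\ge g$.

We measure the error of a forecast $\hat q$ of $q_{p+\delta}$ by

$$e(\hat q)=\frac{\tilde F_A(\hat q)-\tilde F_A(q_{p+\delta})}{\delta}.$$

This is the signed mass of non-switchers between the forecast and the truth, divided by $\delta$. On this scale the worst-case bounds have width one.

**Lemma 1.** Under Assumption 1:

(i) $q_{p+\delta}\in Q(c)$ if and only if $|b(p,\delta)|\le c$.

(ii) If $G(p,\delta)<g$, then $c_{\tau,L}(g)\le b(p,\delta)$.

(iii) If $\tau\in(\delta,1-\delta)$, there is $q_A$ with $F_A(q_A)=\tau$, and $|e(q_A)|\le|b(p,\delta)|$.

The KS assumption is $\sup_y|H(y)-H_w(y)|\le c$. It implies $|b|\le c$, but it is much stronger. If $Y(1)$ is strictly increasing in $V$, the KS distance for $w_0$ equals one whenever $p\ge\delta$.

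No other imputation removes this difficulty. An *$\varepsilon$-design* is a probability distribution on expansions with $\delta\ge\varepsilon$, chosen before seeing data. Rules are measurable functions of the expansion, the data at stage $p$, and independent randomization.

**Proposition 1.** For every $\varepsilon$-design and every rule $\hat H$,

$$\sup_{P\in\mathcal P}E\sup_y|\hat H(y)-H(y)|\ge\tfrac12 .$$

## 3 The Budget

Let $m_s(v)=F_{Y(1)|V=v}(q_s)$. This is the share of those at position $v$ whose treated outcome is at or below the stage-$s$ quantile.

**Lemma 2 (Overtaking).** For $0\le s<s'\le\ell$,

$$\int_0^s|m_{s'}(v)-m_s(v)|\,dv\le s'-s .$$

*Proof.* The integral is the mass of people with $V\le s$ whose $Y(1)$ lies between $q_s$ and $q_{s'}$. For them $Y_s=Y(1)$, so this mass is at most $|F_s(q_{s'})-F_s(q_s)|$. Since $F_s(q_s)=\tau=F_{s'}(q_{s'})$, the bound equals $|F_s(q_{s'})-F_{s'}(q_{s'})|$. The outcomes $Y_s$ and $Y_{s'}$ differ on a set of mass at most $s'-s$. ∎

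For a look-back density $w$, put

$$k(a)=1\{0<a<1\}-w(a-1)1\{a>1\},\qquad C_w=-\iint k(a)k(a')\log|a-a'|\,da\,da'.$$

Appendix A shows that $C_{w_0}=4\log2$ and $C_{w_*}=2$.

**Theorem 1 (Budget for the Policy Selection Bias).** For every population satisfying Assumption 1 and every look-back density,

$$\iint_{p+\delta\le\ell}b(p,\delta)^2\,\frac{dp\,d\delta}{\delta}\ \le\ \frac54\,C_w\,\ell .$$

If $q_p$ is nondecreasing in $p$ and $\theta=1$, the right side can be replaced by $C_w\ell$.

**Remark 1.** In the general bound, $C_w\ell/4$ pays for heterogeneity among entrants and $C_w\ell$ pays for overtaking. If $q_s$ were replaced by a fixed threshold, such as a poverty line, the proof would give the first term alone.

**Remark 2.** Looking back over a range proportional to $\delta$ is essential. If all current participants are weighted equally, the bias generally has a nonzero limit as $\delta\to0$, and the integral diverges.

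### 3.1 Calibrating the quantile breakdown frontier

Take $0<\varepsilon<\bar\delta<\ell$. The *log-uniform design* draws $\log\delta$ uniformly from $[\log\varepsilon,\log\bar\delta]$ and then $p$ uniformly from $[0,\ell-\delta]$. Set

$$B=\frac{5\,C_w\,\ell}{4(\ell-\bar\delta)\log(\bar\delta/\varepsilon)} .$$

Theorem 1 gives $E\,b^2\le B$. Lemma 1 and Markov's inequality then give the following.

**Corollary 1.** Under the log-uniform design, for every $P\in\mathcal P$ and $c>0$,

$$\Pr\big(q_{p+\delta}\notin Q(c)\big)\le\frac B{c^2},\qquad \Pr\big(\text{for some } g:\ G(p,\delta)<g\ \text{ and }\ c_{\tau,L}(g)\ge c\big)\le\frac B{c^2}.$$

The second inequality bounds the chance that any false conclusion has a breakdown value of $c$ or more. It holds even if $g$ is chosen after seeing the data. A conclusion about inequality, such as a fall in the 90–10 gap, involves two quantiles and is covered by adding the two error probabilities.

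### 3.2 The marginal effect and typical baselines

The budget also restricts the bias across sizes at a single baseline.

**Theorem 2 (Typical Baselines).** Let Assumption 1 hold.

(i) For almost every $p\in(0,\ell)$, $b(p,\delta)\to0$ as $\delta\downarrow0$.

(ii) Call $p$ *regular* if, on a neighborhood of $q_p$, the measure $\Pr(Y(0)\in\cdot\,,V>\ell)$ dominates a positive multiple of Lebesgue measure. At almost every regular $p$, the marginal effect exists and is recovered from the stage-$p$ data:

$$\lim_{\delta\downarrow0}\frac{G(p,\delta)}\delta=\lim_{\delta\downarrow0}\frac{q_A-q_p}{\delta}.$$

(iii) For $w=w_0$ there is an absolute constant $\kappa$ such that, for all $x>0$,

$$\mathrm{Leb}\Big\{p\in[0,\ell/2]:\int_0^{\ell/2}b(p,\delta)^2\frac{d\delta}\delta>x\Big\}\le\kappa\,\ell\,e^{-x/\kappa}.$$

Part (ii) requires no knowledge of the people at the margin of participation. By part (iii), outside an exponentially small set of baselines, the interval $Q(c)$ fails on a set of values of $\log\delta$ of length at most $x/c^2$.

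## 4 Optimal Extrapolation

We now allow every design and every forecast. For a class $\mathcal Q$ of populations, let

$$R(\varepsilon,\mathcal Q)=\inf_{\varepsilon\text{-designs}}\ \inf_{\hat q}\ \sup_{P\in\mathcal Q}E\,e(\hat q)^2 .$$

**Theorem 3 (Minimax Risk).** Let $\ell<\min\{\tau,1-\tau\}$. As $\varepsilon\to0$,

$$R(\varepsilon,\mathcal P_{\rm low})=\frac{2+o(1)}{\log(1/\varepsilon)},\qquad \frac{2-o(1)}{\log(1/\varepsilon)}\le R(\varepsilon,\mathcal P)\le\frac{5/2+o(1)}{\log(1/\varepsilon)} .$$

The upper bounds are attained by the log-uniform design with $\bar\delta=\ell/\log(1/\varepsilon)$ and the forecast $q_A$ based on $w_*$, with $\theta=1$ for $\mathcal P_{\rm low}$. The lower bound holds even if the analyst also observes $Y(0)$ for everyone, and hence all earlier cross-sections.

**Remark 3.** For a fixed threshold, Remark 1 gives the constant $1/2$. Quantile effects are therefore at least four times as hard to extrapolate. The least favorable populations show why. Entrants are placed at different distances above the quantile and are overtaken after different delays. Those overtaken quickly drop out of view at coarser scales. Each band of scales thus has its own source of uncertainty, which a fixed threshold does not permit.

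**Remark 4.** The worst case is severe. Guessing the midpoint of the worst-case bounds already has squared error at most $1/4$, and our general guarantee improves on this only when $\log(\bar\delta/\varepsilon)$ exceeds about ten. By Theorem 3, a faster rate requires assumptions on selection.

## 5 Estimation and Inference

Draw $(p,\delta)$ from the log-uniform design. Then draw an i.i.d. sample $(V_i,Y_i)_{i\le n}$ from the stage-$p$ data. With $w=w_0$, the estimator drops those about to be treated and counts the latest entrants twice:

$$\hat F_A(y)=\frac1n\sum_{i=1}^n\big(1+1\{p-\delta<V_i\le p\}-1\{p<V_i\le p+\delta\}\big)1\{Y_i\le y\}+\frac{(\delta-p)_+}{2}.$$

**Proposition 2.** For every $P\in\mathcal P$, every $n$, and $\alpha_1,\alpha_2\in(0,1)$, the interval

$$\Big\{y:\ |\hat F_A(y)-\tau|\le\delta\sqrt{B/\alpha_1}+\sqrt{2\log(2/\alpha_2)/n}\Big\}$$

contains $q_{p+\delta}$ with probability at least $1-\alpha_1-\alpha_2$.

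An interval for $G(p,\delta)$ follows by subtracting an order-statistic interval for $q_p$ and adding the error probabilities. Take $\varepsilon=n^{-1/2}\log n$ and $\bar\delta=\ell/\log n$. The tolerance in Proposition 2 is then $O(\delta/\sqrt{\log n})$, a vanishing fraction of the mass $\delta$ spanned by the worst-case bounds.

## 6 Conclusion

The policy selection bias is unrestricted for one expansion, but it is square integrable along a path of expansions. Unconditional quantile effects can therefore be extrapolated to people who have never been treated, at most baselines and scales, although the distribution of their outcomes cannot. We found the exact minimax constant for policies targeted from below. For arbitrary policies we locate it only between $2$ and $5/2$. Designs that choose the expansion in response to the data are outside the scope of Theorem 3.

## Appendices

### A The Energy Identity

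We have $\int k=0$. The bound on $w$ makes $|\log a|+|\log a'|+|\log|a-a'||$ integrable against $|k(a)k(a')|$. For a bounded measurable $h$ that vanishes on $(-\infty,0]$, define

$$h_\delta(r)=\int_0^\infty k(a)h(r-a\delta)\,da,\qquad I_s(h)=\int_0^s\int_0^\infty h_\delta(r)^2\,\frac{d\delta}{\delta}\,dr .$$

Only the values of $h$ on $(0,s]$ enter $I_s(h)$. Put

$$\gamma(\rho)=\iint_{\rho a<a'<a}k(a)k(a')\,da\,da',\qquad \Gamma_s(v,v')=\frac{1}{v'-v}\,\gamma\Big(\frac{s-v'}{s-v}\Big)\quad(v<v'<s).$$

Extend $\Gamma_s$ by symmetry, and write $\langle h,h'\rangle_s=\int_0^s\int_0^s\Gamma_s(v,v')h(v)h'(v')\,dv\,dv'$.

**Lemma 3.** For every look-back density and every $s>0$:

(a) $\Gamma_s\ge0$, and $\int_{-\infty}^s\Gamma_s(v,v')\,dv'=C_w$ for every $v<s$.

(b) $I_s(h)=C_w\int_0^sh^2-\langle h,h\rangle_s$.

(c) $\langle h,h\rangle_s\ge0$.

*Proof.* (a) Let $A,A'$ be independent with density $w(\cdot-1)$, and let $\mu=\Pr(\rho A<1)$. Splitting each integral at $1$ gives

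$$\gamma(\rho)=\frac{1-\rho}2-E(1-\rho A)_++\Pr(\rho A<A'<A).$$

Since $A\ge1$, the expectation is at most $(1-\rho)\mu$. The probability is at least $\Pr(A'<A<1/\rho)=\mu^2/2$. Hence $\gamma(\rho)\ge(1-\rho)(1-\mu)^2/2\ge0$.

For the integral, substitute $s-v'=\rho(s-v)$ when $v'>v$, and $s-v'=(s-v)/\rho$ when $v'<v$. This gives

$$\int_{-\infty}^s\Gamma_s(v,v')\,dv'=\int_0^1\gamma(\rho)\Lambda'(\rho)\,d\rho,\qquad\Lambda(\rho)=\log\rho-2\log(1-\rho).\tag{A.1}$$

Because $\iint_{a'<a}k(a)k(a')=0$, we may write

$$\gamma(\rho)=\iint_{a'<a}k(a)k(a')\big[1\{\rho<a'/a\}-1\{\rho<1/2\}\big]\,da\,da' .$$

By Fubini's theorem, (A.1) equals

$$\iint_{a'<a}k(a)k(a')\Lambda(a'/a)=\iint_{a'<a}k(a)k(a')\big[\log a+\log a'-2\log(a-a')\big]=C_w .$$

(b) First let $h$ be Lipschitz. Since $\int k=0$,

$$h_\delta(r)^2=-\iint_{a'<a}k(a)k(a')\big[h(r-a\delta)-h(r-a'\delta)\big]^2\,da\,da'.$$

Integrate over $r<s$ and $\delta>0$; values $r<0$ contribute nothing. For fixed $a'<a$, substitute $v=r-a\delta$ and $v'=r-a'\delta$. Then $dr\,d\delta/\delta=dv\,dv'/(v'-v)$. The condition $r<s$ becomes $a'<\rho a$, where $\rho=(s-v')/(s-v)$. Since $-\iint_{a'<\rho a}k(a)k(a')=\gamma(\rho)$, we obtain

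$$I_s(h)=\iint_{v<v'<s}\Gamma_s(v,v')\,[h(v)-h(v')]^2\,dv\,dv' .\tag{A.2}$$

To justify the interchange, note that the integrand vanishes unless $v'\in(0,s)$. For $v\ge-s$, the ratio $[h(v)-h(v')]^2/(v'-v)$ is bounded. For $v<-s$, we have $\rho\le s/|v|$ and $v'-v\ge|v|$. The absolute integral over that region is thus at most a multiple of $\iint_{a'<a}|k(a)k(a')|\log(a/a')$, which is finite.

Expanding the square in (A.2) and using (a) gives (b), and also $I_s(h)\le2C_w\int_0^sh^2$. For general $h$, take uniformly bounded Lipschitz functions converging to $h$ almost everywhere. Their transforms converge pointwise to $h_\delta(r)$, and they are Cauchy in $L^2(dr\,d\delta/\delta)$ by the last bound. So (b) passes to the limit.

(c) Set $h=0$ beyond $s$ and let $s'>s$. Pairs in $(0,s)^2$ enter $\Gamma_{s'}$ with ratio $\rho\ge1-s/s'$. The inequality $2|h(v)h(v')|\le h(v)^2+h(v')^2$ and the computation in (A.1) give

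$$|\langle h,h\rangle_{s'}|\le\int_0^sh^2\cdot\int_{1-s/s'}^1\gamma\Lambda'\longrightarrow0\qquad(s'\to\infty).$$

Hence $I_s(h)\le\lim_{s'\to\infty}I_{s'}(h)=C_w\int_0^sh^2$. By (b), this is (c). ∎

**The two constants.** Let $S,S'$ be uniform on $(0,1)$ and let $U,U'$ have density $w$, all independent. Then

$$C_w=2E\log(S+U)-E\log|S-S'|-E\log|U-U'| .$$

We have $E\log|S-S'|=-3/2$ and $E\log(S+S')=2\log2-3/2$. Thus $C_{w_0}=4\log2$.

The density $w_*$ is that of $S'\zeta^2$ with $\zeta$ an independent standard Cauchy variable, because $w_*(u)=\pi^{-1}\int_0^1\sqrt{s/u}\,(s+u)^{-1}ds$. The Poisson formula gives, for $x,s>0$,

$$E\log|s\zeta^2-x|=\log(s+x),\qquad E\log(s\zeta^2+x)=2\log(\sqrt s+\sqrt x).$$

The first identity yields $E\log|U-U'|=E\log(S+U)$. The second yields $E\log(S+U)=2E\log(\sqrt S+\sqrt{S'})=1/2$. Thus $C_{w_*}=1/2+3/2=2$.

### B Proofs

**Proof of Lemma 1.** We always have $\tilde F_A(q_{p+\delta})=\tau-\delta H(q_{p+\delta})\in[\tau-\delta,\tau]$. So (i) follows from Definition 1.

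If $q_{p+\delta}<q_p+g$, then $F_A(q_{p+\delta})\le F_A(q_p+g)$, which is (ii).

For (iii), $F_A$ is continuous, with limits at most $\delta$ at $-\infty$ and at least $1-\delta$ at $+\infty$. So $q_A$ exists. Both $\tilde F_A$ and $H_w$ are nondecreasing, and therefore

$$|\tilde F_A(q_A)-\tilde F_A(q_{p+\delta})|\le|F_A(q_A)-F_A(q_{p+\delta})|=\delta|b| . \qquad∎$$

**Proof of Proposition 1.** We use the binary search construction familiar from online learning of thresholds. Divide $(0,\ell]$ into $N>\ell/\varepsilon$ equal cells. Take independent fair signs $\xi_j$, and put $y_i=\sum_{j\le i}\xi_j4^{-j}$. Let $Y(0)=V$. Let $Y(1)=y_i+4^{-N-1}V$ in cell $i$, and $Y(1)=V$ for $V>\ell$.

Let $i$ be the last cell that meets $(0,p]$, with $i=0$ if $p=0$. The data depend only on $\xi_1,\dots,\xi_i$. In every later cell, $Y(1)-y_i$ has the sign of $\xi_{i+1}$. So $H(y_i)$ is within $\ell/(N\varepsilon)$ of $1\{\xi_{i+1}=-1\}$, which is independent of $\hat H(y_i)$. The error averaged over the signs is at least $1/2-\ell/(N\varepsilon)$. Let $N\to\infty$. ∎

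**Proof of Theorem 1.** Let $h^s=m_s-\theta$ on $(0,\ell]$, and $h^s=0$ elsewhere. Then $b(s-\delta,\delta)=h^s_\delta(s)$.

Take a partition $0=s_0<\dots<s_n=\ell$, and write $h_i=h^{s_i}$. For $s\in(s_{i-1},s_i]$, replace $h^s$ by $h_i$. Lemma 2 and the integrability of $k$ show that $(h_i)_\delta(s)\to h^s_\delta(s)$ for each $(s,\delta)$ as the mesh tends to zero. By Fatou's lemma, it suffices to bound

$$\Sigma=\sum_{i=1}^n\big[I_{s_i}(h_i)-I_{s_{i-1}}(h_i)\big]$$

uniformly over partitions. Lemma 3(b) and summation by parts give

$$\Sigma=C_w\sum_{i=1}^n\int_{s_{i-1}}^{s_i}h_i^2\;-\;\langle h_n,h_n\rangle_\ell\;+\;\sum_{i=1}^{n-1}\langle h_{i+1}-h_i,\ h_{i+1}+h_i\rangle_{s_i}.$$

The middle term contributes at most zero, by Lemma 3(c).

If $\theta=1/2$, then $|h_i|\le1/2$, and the first term is at most $C_w\ell/4$. By Lemma 3(a) and Lemma 2, the $i$th summand of the last term is at most

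$$C_w\int_0^{s_i}|h_{i+1}-h_i|\le C_w(s_{i+1}-s_i).$$

Hence $\Sigma\le5C_w\ell/4$.

If $q_s$ is nondecreasing and $\theta=1$, then $-1\le h_i\le h_{i+1}\le0$. The first term is at most $C_w\ell$. Each summand of the last term is nonpositive, because $\Gamma_{s_i}\ge0$. Hence $\Sigma\le C_w\ell$. ∎

**Proof of Theorem 2.** Write $b(p,\delta)=\int k_{p,\delta}\,h^{p+\delta}$, where $k_{p,\delta}(v)=\delta^{-1}k\big(1+(p-v)/\delta\big)$. This kernel is supported on $v\le p+\delta$.

(i) Let $\delta'=\delta e^\eta$ with $\eta>0$. Then

$$b(p,\delta')-b(p,\delta)=\int(k_{p,\delta'}-k_{p,\delta})\,h^{p+\delta'}+\int k_{p,\delta}\,(h^{p+\delta'}-h^{p+\delta}).$$

The first term is bounded in absolute value by $\|k_{0,e^\eta}-k_{0,1}\|_1$. By Lemma 2 and $|h^{p+\delta'}-h^{p+\delta}|\le1$, the second is bounded by $\sup\{\int_E|k|:\mathrm{Leb}(E)\le e^\eta-1\}$. Both bounds tend to zero with $\eta$. So $b(p,\cdot)$ is uniformly continuous in $\log\delta$.

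By Theorem 1, it is also square integrable in $\log\delta$ for almost every $p$. A uniformly continuous, square integrable function on a half-line tends to zero.

(ii) Let $p$ be regular, with density bound $f>0$. Near $q_p$, every $F_s$ and every $\tilde F_A$ increases at rate at least $f$. Since $|F_s(q_{s'})-F_s(q_s)|\le|s'-s|$, the map $s\mapsto q_s$ is Lipschitz near $p$. The regular set is therefore open, and $q_s$ is differentiable almost everywhere on it.

The values of $\tilde F_A$ at $q_p$, $q_A$ and $q_{p+\delta}$ all lie in $[\tau-\delta,\tau]$. For small $\delta$, the three points thus lie in the given neighborhood. Lemma 1(iii) gives $|q_A-q_{p+\delta}|\le\delta|b(p,\delta)|/f$. Now apply (i).

(iii) Denote the integral in the statement by $A(p)$. Fix an interval $J=[a,a+d]\subset[0,\ell/2]$. Split $A=A_1+A_2$ according to $\delta\le d$ and $\delta>d$.

For $p\in J$ and $\delta\le d$, the kernel is supported in $[a-d,a+2d]$. The proof of Theorem 1 applies to the intersection of this interval with $[0,\ell]$. It gives $\int_JA_1\le(15\log2)\,d$.

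For $p<p'$, we have $\|k_{p',\delta}-k_{p,\delta}\|_1\le4(p'-p)/\delta$ and $|k_{p,\delta}|\le1/\delta$. The decomposition used in (i) and Lemma 2 give $|b(p',\delta)-b(p,\delta)|\le3(p'-p)/\delta$. Since $|b|\le1$, it follows that $|A_2(p)-A_2(a)|\le\int_d^\infty6d\,\delta^{-2}d\delta=6$ on $J$. Therefore

$$\frac1d\int_J|A-A_2(a)|\le17 .$$

Taking $J=[0,\ell/2]$ also shows that the mean of $A$ is at most $17$.

The John–Nirenberg (1961) inequality states the following. Suppose that, on each subinterval of $J_0$, a function has mean absolute deviation at most $\beta$ from some constant. Then it differs from its mean on $J_0$ by more than $x$ on a set of measure at most $c_1|J_0|e^{-c_2x/\beta}$, where $c_1,c_2$ are absolute constants. This proves (iii). ∎

**Proof of Theorem 3.** The upper bounds follow from Theorem 1, Lemma 1(iii), Example 1 and $C_{w_*}=2$. For the lower bound we construct a prior on $\mathcal P_{\rm low}$. Its Bayes risk will be at least $(2-o(1))/\log(1/\varepsilon)$ at every expansion with $\delta\ge\varepsilon$.

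*Step 1: random types.* Fix $\eta\in(0,1)$ with $\tau+\ell(1+\eta)<1-\eta\ell$. Fix integers $J\ge2$ and $M>J+2$. Let $T=\log(1/\varepsilon)/(J-1)$, and let $\omega$ be uniform on $(0,1)$. For $j\le J+1$, set

$$L_j=e^{-(j-1-\omega)T},\qquad\nu_j=\frac1{M-j+1},\qquad\bar\nu_j=\prod_{i<j}(1-\nu_i)=\frac{M-j+1}M .$$

Take independent two-sided Brownian motions $W_1,\dots,W_J$, independent of $\omega$, and define

$$Z_j(v)=T^{-1/2}\int 1\{L_{j+1}<v-u<L_j\}\,(v-u)^{-1/2}\,dW_j(u).$$

Given $\omega$, each $Z_j$ is a stationary Gaussian process with variance one. Let $z_j$ be the upper $\nu_j$-quantile of $N(0,1)$. The *type* $\sigma(v)$ is the first $j\le J$ with $Z_j(v)>z_j$, or $J+1$ if there is none.

*Step 2: the population.* Let $Y(0)=V$, and let $Y(1)=V$ for $V>\ell$. Put $s_i=i\ell/N$, with $N$ chosen below. We define $Y(1)$ on the cells $(s_{i-1},s_i]$ in turn.

Each person has an independent uniform variable $\xi$ on $(0,1)$. With probability $\eta$, set $Y(1)=2+\xi$. Otherwise call the person *ordinary*, and set

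$$Y(1)=F_{s_{i-1}}^{-1}\Big(\tau+\min\{L_{\sigma(s_{i-1})},\ell\}(1+\eta\xi)\Big).$$

By induction, $F_s$ is continuous, $F_s(\ell)\le\ell<\tau$, and $F_s(1)=1-\eta s$. Hence ordinary outcomes are atomless and lie in $(\ell,1]$, as does $q_s$. The population belongs to $\mathcal P_{\rm low}$, with $y_0=\ell$. For $y\in(\ell,1]$ and $s<s'\le\ell$,

$$\eta(s'-s)\le F_s(y)-F_{s'}(y)\le s'-s.\tag{B.1}$$

Let $\mathcal F_p$ be generated by $\omega$ and the increments of the $W_j$ up to time $p$. The stage-$p$ data, including the joint law with $Y(0)$, are $\mathcal F_p$-measurable.

*Step 3: who ends below the quantile.* Fix an expansion with $\delta\ge\varepsilon$, and put $s=p+\delta$. Write

$$\frac{\log(1/\delta)}T+\omega=j-1+t,\qquad j\in\{1,\dots,J\},\quad t\in[0,1).$$

Then $\delta=L_je^{-tT}$ and $L_{j+1}=\delta e^{-(1-t)T}$. Consider an ordinary, newly treated person at position $v\in(s_{i-1},s_i]$, with outcome $y$.

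- If $\sigma(s_{i-1})\le j$ and $s_{i-1}\ge p$, then $F_{s_{i-1}}(y)-\tau>\delta$. By (B.1), $F_s(y)>\tau$, so $y>q_s$.
- If $\sigma(s_{i-1})>j$ and $s-v>2L_{j+1}/\eta$, then (B.1) gives $F_s(y)<\tau$, so $y<q_s$.

The people not covered by these cases make up at most a share $\ell/(N\varepsilon)+2e^{-(1-t)T}/\eta$ of the newly treated. Define

$$X=\frac1\delta\int_p^{s}1\{\sigma(v)>j\}\,dv .$$

For fixed $T$, $\Pr(\sigma(x)\ne\sigma(0)\mid\omega)\to0$ as $x\to0$, uniformly in $\omega$. We can therefore choose $N$, independently of $(p,\delta,\omega)$, so that the $L^2$ norm given $\omega$ satisfies

$$\|H(q_s)-(1-\eta)X\|_2\le\frac1T+\frac2\eta\,e^{-(1-t)T}.$$

Now $e(\hat q)=H(q_s)-(\tau-\tilde F_A(\hat q))/\delta$. The second term is determined by $\mathcal F_p$ and independent randomization. Let $\varrho_T(j,t)=E[\operatorname{Var}(X\mid\mathcal F_p)\mid\omega]$. By stationarity and scaling, it depends only on $(T,j,t)$. For every forecast,

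$$T\,E[e(\hat q)^2\mid\omega]\ \ge\ \phi_T(j,t):=\Big[(1-\eta)\sqrt{T\varrho_T(j,t)}-T^{-1/2}-\frac{2\sqrt T}\eta\,e^{-(1-t)T}\Big]_+^2 .\tag{B.2}$$

*Step 4: the conditional variance.* Fix $j$ and $t\in(0,1)$. Normalize $p=0$ and $\delta=1$, so that $L_i=e^{(j-i+t)T}$.

For standard normal $Z,Z'$ with correlation $\rho$, put

$$\Psi_i(\rho)=\Pr(Z>z_i,\ Z'>z_i),\qquad\Phi_i(\rho)=\Pr(Z\le z_i,\ Z'\le z_i)=1-2\nu_i+\Psi_i(\rho).$$

These functions are continuous and increasing on $[0,1]$, and continuously differentiable on $(0,1)$. Also $\Psi_i(0)=\nu_i^2$ and $\Psi_i(1)=\nu_i$.

For $x\ne x'$ in $(0,1)$, let $r_i$ be the covariance of $Z_i(x)$ and $Z_i(x')$. Let $\Delta_i\ge0$ be the part of it due to increments of $W_i$ after time $0$. Take a copy $X'$ of $X$ with the same past and an independent future. Then $\varrho_T=EX^2-EXX'$. Since $\Delta_i=0$ for $i<j$,

$$\varrho_T(j,t)=\int_0^1\!\!\int_0^1\prod_{i<j}\Phi_i(r_i)\,\big[\Phi_j(r_j)-\Phi_j(r_j-\Delta_j)\big]\,dx\,dx' .$$

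The integrand is nonnegative. With $d=|x-x'|$ and $T$ large,

$$r_i=\frac1T\int_{L_{i+1}}^{L_i-d}\frac{du}{\sqrt{u(u+d)}}=\frac2T\log\frac{\sqrt{L_i-d}+\sqrt{L_i}}{\sqrt{L_{i+1}}+\sqrt{L_{i+1}+d}} .$$

As $T\to\infty$, we get $r_i\to1$ for $i<j$, and $r_j\to t$. Moreover,

$$T\Delta_j\longrightarrow\int_0^{\min(x,x')}\frac{du}{\sqrt{(x-u)(x'-u)}} .$$

The integral of this limit over $(x,x')$ is

$$\int_0^1\Big(\int_u^1(x-u)^{-1/2}dx\Big)^2du=\int_0^14(1-u)\,du=2 .$$

Fatou's lemma gives $\liminf_TT\varrho_T(j,t)\ge2\bar\nu_j\Psi_j'(t)$. Hence

$$\liminf_{T\to\infty}\phi_T(j,t)\ \ge\ \phi(j,t):=2(1-\eta)^2\,\bar\nu_j\Psi_j'(t).$$

By dominated convergence, $\min\{\phi_T(j,\cdot),\phi(j,\cdot)\}\to\phi(j,\cdot)$ in $L^1(0,1)$ for each $j\le J$.

*Step 5: averaging over $\omega$.* Write $\log(1/\delta)/T=j_0-1+t_0$ with $t_0\in[0,1)$. As $\omega$ varies, $(j,t)$ is uniform on the union of $\{j_0\}\times[t_0,1)$ and $\{j_0+1\}\times[0,t_0)$. The second set is empty if $j_0=J$. Since $\bar\nu_{j_0}\ge\bar\nu_{j_0+1}$ and $\Psi_{j_0+1}\ge\Psi_{j_0}$,

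$$\begin{aligned}
&\bar\nu_{j_0}\big[\nu_{j_0}-\Psi_{j_0}(t_0)\big]+\bar\nu_{j_0+1}\big[\Psi_{j_0+1}(t_0)-\nu_{j_0+1}^2\big]\\
&\qquad\ge\bar\nu_{j_0+1}\big(\nu_{j_0}-\nu_{j_0+1}^2\big)=\frac{1-\nu_{j_0}-\nu_{j_0+1}}M\ \ge\ \frac1M\Big(1-\frac2{M-J}\Big).
\end{aligned}$$

The left side, multiplied by $2(1-\eta)^2$, is the average of $\phi(j,t)$ over $\omega$. Combine this with (B.2) and Step 4. The error term is uniform over expansions and forecasts, so we may average over any $\varepsilon$-design. Recalling that $\log(1/\varepsilon)=(J-1)T$, we obtain

$$\liminf_{\varepsilon\to0}\ \log(1/\varepsilon)\,R(\varepsilon,\mathcal P_{\rm low})\ \ge\ 2(1-\eta)^2\,\frac{J-1}M\Big(1-\frac2{M-J}\Big).$$

Take $M=J+\lceil\sqrt J\rceil+2$. Let $J\to\infty$ and then $\eta\to0$. The right side tends to $2$. Since $\mathcal P_{\rm low}\subset\mathcal P$, both lower bounds follow. ∎

**Proof of Proposition 2.** Given $(p,\delta)$, the point $q_{p+\delta}$ is nonrandom. Up to a constant, $\hat F_A(q_{p+\delta})$ is an average of independent variables in $[0,2]$, and its mean is $\tau-\delta b(p,\delta)$. By Hoeffding's inequality, it deviates from its mean by more than $\sqrt{2\log(2/\alpha_2)/n}$ with probability at most $\alpha_2$. Since $E\,b^2\le B$, we have $\Pr(|b|>\sqrt{B/\alpha_1})\le\alpha_1$. The set is an interval because $\hat F_A$ is nondecreasing. ∎
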